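\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\operatorname{B}}
\newcommand{\cB}{\overline{\operatorname{B}}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\init}{\operatorname{in}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\defnEnd}{\hfill$\triangle$}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{On complete reduction of semialgebraic differential inclusions\\ in singly exponential time}
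\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the infeasible directions of a differential inclusion with semialgebraic graph are removed by one locally Lipschitz, regular function. The function is a sum of absolute values of polynomials whose number and degrees are singly exponential in the dimension, and every direction that survives is the velocity of a $\mathcal C^{1,1}$ solution. No convexity, semicontinuity, or constant rank is assumed, and exponential degree is shown to be unavoidable for functions of this form. The reduction yields the smallest set of admissible directions among those that are closed in the original graph, along with a Lyapunov decrease test that is both necessary and sufficient. For integer data, the function and the smallest set are computed, and the test is decided for semialgebraic candidates, in singly exponential time. The same bound holds for deciding whether a real system of polynomial differential equations and inequalities has a solution on some interval. If the set-valued map is also locally bounded, with closed graph and convex values, then on compact sets the averaged velocities of perturbed solutions obey the reduced inclusion up to a H\"older error.
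\end{abstract}

\section{Introduction}

Relay and sliding mode controllers, dry friction, and state-dependent uncertainty all lead to differential inclusions $\dot x\in F(x)$, $x\in\R^n$, with discontinuous right-hand sides \cite{Filippov}. In such models, $F$ typically contains directions that no solution can follow for a positive amount of time. A Lyapunov test that examines these directions may reject a function that decreases along every solution.

The set-valued derivatives of Shevitz and Paden \cite{SP} and of Bacciotti and Ceragioli \cite{BC} discard some of these directions by means of the Clarke gradient of the candidate Lyapunov function. In \cite{KDT}, Kamalapurkar, Dixon, and Teel show that any locally Lipschitz, regular function can serve the same purpose. The choice of the auxiliary functions is left to the analyst, and \cite{KDT} closes by asking whether a smallest set of admissible directions exists and whether it has a representation that lends itself to computation. Necessary and sufficient decrease conditions are available under continuity or Lipschitz hypotheses on $F$ \cite{MMS}, and for systems that come with a stratification on whose pieces the dynamics are Lipschitz \cite{BH,BW}.

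When the graph of $F$ is semialgebraic, a suitable stratification can be found by repeatedly intersecting $F$ with tangent spaces and stratifying again, as in the geometric reduction of differential-algebraic equations \cite{RR}. Decidability is therefore not the issue; existence of real analytic solutions to polynomial differential equations and inequalities was shown to be decidable by Singer \cite{Singer}. The issue is size. Each pass may raise the degrees of the equations to a power, and the number of passes grows with $n$, so that the resulting bounds are doubly exponential. The bounds on the number of differentiations in \cite{DJS,OPV}, which concern equations without inequalities, are doubly exponential as well. In contrast, the conservative test that examines all of $F$ can be decided in singly exponential time.

In this paper, it is shown that the exact test can also be decided in singly exponential time, and that the method of \cite{KDT} achieves it with one auxiliary function. Given $s$ polynomials of degree at most $d$ that describe the graph of $F$, a set $\cQ$ of polynomials on $\R^n$ is constructed, with
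\[
\deg q\le (2^nd)^{O(n)},\quad\forall q\in\cQ,\qquad |\cQ|\le s^{2n}(2^nd)^{O(n^2)},
\]
such that every direction that survives reduction by $U=\sum_{q\in\cQ}|q|$ is the velocity of a solution (Thms.~\ref{thm:main} and \ref{thm:smallest}). Degree $d^{n-1}$ can be necessary. The function $U$ depends only on $F$, and it makes the generalized derivative of \cite{KDT} an exact test for all regular candidate Lyapunov functions at once. For semialgebraic maps, and with minimality understood among relatively closed graphs, this answers both parts of the question in \cite{KDT}. To the author's knowledge, it also gives the first singly exponential algorithm for the real decision problem studied by Singer.

The closest earlier work is due to Binyamini \cite{Bin}, who bounds the degree of the Zariski closure of the jets of solutions over a differentially closed field by a single exponential. The idea of replacing a singular variety by a limit of smooth complete intersections, and of adding one determinantal equation at a time so that degrees add, is taken from \cite{Bin}. Towers of infinitesimals are standard in real algorithms \cite{BPR}, and Lemma~\ref{lem:sard} is a form of Yomdin's quantitative Sard theorem \cite{YC}. Results on complex varieties do not settle the real problem, since inequalities are present and real solutions may be confined to the singular locus of a complex component. The new ingredients are a real dichotomy for differential forms on the approximating manifolds (Lemma~\ref{lem:dich}) and its conversion, at every point, into either a solution or a polynomial that certifies infeasibility.

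The paper is organized as follows. Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:inc} reviews reduction of differential inclusions. Section~\ref{sec:level} develops the approximating manifolds. In Section~\ref{sec:red}, the reducing function is constructed and the smallest set of admissible directions is identified. Section~\ref{sec:stab} treats exact Lyapunov tests, their complexity, and their behavior under perturbations. Section~\ref{sec:con} contains concluding remarks.

\section{Notation}\label{sec:not}

Points of $\R^N$, $N:=2n$, are written $z=(x,v)$, with $x,v\in\R^n$. Open and closed balls are denoted by $\B(z,r)$ and $\cB(z,r)$, the convex hull by $\co$, the graph of a set-valued map by $\gph$, and the Clarke gradient by $\partial$. Regularity is meant in the sense of \cite[Def.~2.3.4]{Clarke}. A curve is $\mathcal C^{1,1}$ if its derivative is Lipschitz. The distance to the empty set is $+\infty$ and the supremum over it is $-\infty$.

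For a differential form $\omega$, $|\omega|$ denotes the pointwise Euclidean norm, and $|\omega|_Y$ denotes the pointwise norm of the restriction of $\omega$ to the tangent spaces of a submanifold $Y$. Contraction with a vector $u$ is denoted by $\iota_u$. For $I\subseteq\{1,\dots,n\}$, $x_I:=(x_i)_{i\in I}\in\R^I$ and $\mathrm dx_I:=\bigwedge_{i\in I}\mathrm dx_i$, with $\mathrm dx_\emptyset:=1$.

The constants in exponents written with $O(\cdot)$, and the polynomials denoted by $\poly(\cdot)$, are universal. For an input that consists of Boolean formulas in $s$ integer polynomials of degree at most $d\ge2$ in $O(n)$ variables, \emph{singly exponential time} means at most $(sd)^{\poly(n)}$ bit operations, multiplied by a polynomial in the length of the input.

Semialgebraic choice, decomposition into analytic manifolds, and the semialgebraic Sard theorem are used as in \cite{BCR}. Quantifier elimination is used in the following form.

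\begin{prop}[{\cite[Thm.~14.16]{BPR}}]\label{prop:QE}
Consider a formula in $s$ polynomials of degree at most $d\ge2$, with $\ell$ free variables and a bounded number of quantifier blocks, of sizes $k_1,\dots,k_j$. It is equivalent to a quantifier-free formula in at most $(sd)^{O((\ell+1)k_1\cdots k_j)}$ polynomials of degree at most $d^{O(k_1\cdots k_j)}$. For integer coefficients, such a formula, again with integer coefficients, is computed in $(sd)^{O((\ell+1)k_1\cdots k_j)}$ bit operations, multiplied by a polynomial in the length of the input.
\end{prop}

\section{Differential inclusions}\label{sec:inc}

Let $F:\R^n\rightrightarrows\R^n$ be a set-valued map, possibly with empty or unbounded values. A \emph{solution} to
\begin{equation}\label{eq:inc}
\dot x\in F(x)
\end{equation}
is a locally absolutely continuous function, defined on an interval of positive length, that satisfies \eqref{eq:inc} at almost all times. Throughout the paper, $\cP\subset\R[x,v]$ is a set of $s\ge1$ polynomials of degree at most $d$, where $d\ge2$.

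\begin{dfn}
The map $F$ is called a \emph{$\cP$-map} if membership of $(x,v)$ in $\gph F$ is determined by the signs, in $\{-1,0,1\}$, of the numbers $p(x,v)$, $p\in\cP$.\defnEnd
\end{dfn}

Every map with semialgebraic graph is a $\cP$-map for some $\cP$. Semialgebraic dependence on time is covered by adjoining a state with derivative one.

\begin{dfn}[\cite{KDT}]
For a locally Lipschitz, regular function $U:\R^n\to\R$, the \emph{reduction} of $F$ by $U$ is
\[
G_U^F(x):=\left\{v\in F(x)\mid p^\T v\text{ takes the same value for all }p\in\partial U(x)\right\}.
\]
\defnEnd
\end{dfn}

For a finite set $\cQ\subset\R[x]$, let $U_\cQ:=\sum_{q\in\cQ}|q|$ and
\[
T_\cQ(x):=\left\{v\in\R^n\mid \nabla q(x)^\T v=0\text{ for all }q\in\cQ\text{ such that }q(x)=0\right\}.
\]
The following lemma specializes the reduction theorem of \cite{KDT} to these functions.

\begin{lem}\label{lem:sound}
The function $U_\cQ$ is locally Lipschitz and regular, and $G^F_{U_\cQ}(x)=F(x)\cap T_\cQ(x)$. Every locally absolutely continuous curve satisfies $\dot x(t)\in T_\cQ(x(t))$ for almost all $t$.
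\end{lem}
\begin{proof}
Since $U_\cQ$ is the maximum of the finitely many polynomials $\sum\pm q$, it is regular by \cite[Prop.~2.3.12]{Clarke}, and
\[
\partial U_\cQ(x)=\sum_{q(x)\ne0}\operatorname{sgn}(q(x))\nabla q(x)+\sum_{q(x)=0}[-1,1]\nabla q(x).
\]
The expression for the reduction follows. The last statement holds because the derivative of $t\mapsto q(x(t))$ vanishes almost everywhere on the zero set of that function.
\end{proof}

The next section develops the tools needed to select $\cQ$ so that no infeasible direction is left.

\section{Level manifolds}\label{sec:level}

\subsection{Separated parameters}

\begin{dfn}
A sequence $\varepsilon^\nu\in\R_{>0}^k$ is called \emph{separated} if $\varepsilon_k^\nu\to0$ and $\varepsilon_j^\nu/(\varepsilon_{j+1}^\nu)^m\to0$ for all $j<k$ and all $m\in\mathbb N$. For $k=0$ the condition is void. A property is said to hold \emph{for separated $\varepsilon$} if it holds at all but finitely many terms of every separated sequence.\defnEnd
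\end{dfn}

Let $Q(\varepsilon,\xi)$ be a nonzero polynomial. Among the monomials in $\varepsilon$ that occur in $Q$, let $\varepsilon^\beta$ be the one with lexicographically least exponent, and let $\init(Q)\in\R[\xi]\setminus\{0\}$ be its coefficient. Along every separated sequence,
\begin{equation}\label{eq:init}
Q(\varepsilon^\nu,\cdot)/(\varepsilon^\nu)^\beta\to\init(Q)\quad\text{coefficientwise}.
\end{equation}

\begin{lem}\label{lem:sep}
\begin{enumerate}
\item[(a)] Either a semialgebraic property of $\varepsilon$ or its negation holds for separated $\varepsilon$. A semialgebraic set with empty interior is avoided for separated $\varepsilon$.
\item[(b)] If a semialgebraic property of $(\varepsilon,a)\in\R^{k+1}$ holds for separated $(\varepsilon,a)$, then for each sufficiently small fixed $a>0$, it holds for separated $\varepsilon$.
\item[(c)] If $\varepsilon^\nu$ is separated and $c_\nu\to0$, then $(\varepsilon^\nu,a^\nu)$ is separated for some $a^\nu\ge c_\nu$.
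\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{eq:init}, a nonzero polynomial in $\varepsilon$ eventually has the sign of its initial coefficient along every separated sequence. This proves (a), since a semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. For (b), the initial coefficient of $Q(\varepsilon,a)$ with respect to $\varepsilon$ is a nonzero polynomial in $a$. For small $a>0$, it has the sign of its lowest term, which is the sign of $Q$ for separated $(\varepsilon,a)$. For (c), take $a^\nu=\max\{c_\nu,1/|\log\varepsilon_k^\nu|\}$ for large $\nu$, or $a^\nu=\max\{c_\nu,1/\nu\}$ if $k=0$.
\end{proof}

\subsection{Test forms}

For nonempty $I$, let $\eta_I:=\iota_v\mathrm dx_I=\sum_{i\in I}\pm v_i\,\mathrm dx_{I\setminus\{i\}}$. The \emph{test forms} on $\R^N$ are the polynomials $p\in\cP$, the forms $\mathrm dx_I$, and the forms $\eta_I$. There are at most $s+2^{n+1}$ of them. A \emph{word} is a finite sequence of test forms.

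To each word $w$ of length $k$, a polynomial $k$-form $\Theta_w$ and a family of algebraic sets $Y_w(\varepsilon)\subseteq\R^N$, $\varepsilon\in\R^k$, are assigned. For the empty word, $\Theta:=1$ and $Y:=\R^N$. If $w\omega$ is obtained by appending the test form $\omega$ to $w$, then
\begin{gather}
A_{w,\omega}:=|\Theta_w\wedge\omega|^2,\qquad E_w:=|\Theta_w|^2,\qquad
\Theta_{w\omega}:=\Theta_w\wedge\left(E_w\,\mathrm dA_{w,\omega}-A_{w,\omega}\,\mathrm dE_w\right),\label{eq:tower}\\
Y_{w\omega}(\varepsilon,a):=\left\{z\in Y_w(\varepsilon)\mid A_{w,\omega}(z)=aE_w(z)\right\}.\nonumber
\end{gather}
If $\theta_k$ bounds the degrees of the coefficients of $\Theta_w$ for words of length $k$, then one can take $\theta_0=0$ and $\theta_{k+1}=5\theta_k+2d$. Hence,
\begin{equation}\label{eq:deg}
\deg A_{w,\omega},\ \deg E_w\le 2\cdot5^kd.
\end{equation}
Each step multiplies the degree by a constant because no variable is eliminated and no radical is taken.

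\begin{lem}\label{lem:smooth}
Let $w$ have length $k$. For separated $\varepsilon$, the set $Y=Y_w(\varepsilon)$ is either empty or a closed smooth submanifold of $\R^N$ of codimension $k$, on which $E_w>0$ and $A_{w,\omega}/E_w=|\omega|_Y^2$ for every test form $\omega$. In particular, $Y$ is empty if $k>N$.
\end{lem}
\begin{proof}
Let $A_j$ and $E_j$ be the polynomials used at the $j$th step of the construction of $Y_w$, let $O_w:=\{E_1\cdots E_k\ne0\}$, and let $g_j:=A_j/E_j$. On the open set $O_w$,
\[
\Theta_w=(E_1\cdots E_k)^2\,\mathrm dg_1\wedge\dots\wedge\mathrm dg_k.
\]
The claim, proved by induction, is that for separated $\varepsilon$, $Y_w(\varepsilon)$ is the fiber of $(g_1,\dots,g_k):O_w\to\R^k$ over $\varepsilon$, and $\Theta_w\neq0$ on it. If the claim holds for $w$, then $E_w>0$ on $Y_w(\varepsilon)$, so that $Y_{w\omega}(\varepsilon,a)$ is the fiber of $(g_1,\dots,g_{k+1}):O_{w\omega}\to\R^{k+1}$ over $(\varepsilon,a)$. The critical values of this map form a semialgebraic set with empty interior, which is avoided by Lemma~\ref{lem:sep}(a). Thus, $\Theta_{w\omega}\ne0$ on the fiber.

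At each point of $Y$, $\Theta_w$ is therefore a nonzero multiple of the wedge product of an orthonormal basis of the conormal space. Hence, $|\Theta_w\wedge\omega|=|\Theta_w|\,|\omega|_Y$.
\end{proof}

\subsection{A dichotomy}

Let $Y_w^0$ be the set of all $z\in\R^N$ such that, for every $r>0$, $Y_w(\varepsilon)$ meets $\B(z,r)$ for separated $\varepsilon$. This set is $\R^N$ for the empty word, and it is empty for words longer than $N$. Hence, for each $z_0\in\R^N$, there is a word $w$ of maximal length such that $z_0\in Y_w^0$.

\begin{lem}\label{lem:dich}
Let $z_0$ and $w$ be as above. There exist $r,c>0$, a separated sequence $\varepsilon^\nu$, and points $z_\nu\in Y_\nu:=Y_w(\varepsilon^\nu)$, with $z_\nu\to z_0$, that have the following property. If $M_\nu$ is the connected component of $Y_\nu\cap\B(z_0,r)$ that contains $z_\nu$, then every test form $\omega$ is either
\begin{enumerate}
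\item[(a)] \emph{degenerate}, that is, $\sup_{M_\nu}|\omega|_{Y_\nu}\to0$, or
\item[(b)] \emph{nondegenerate}, that is, $\inf_{M_\nu}|\omega|_{Y_\nu}\ge c$ for all $\nu$.
\end{enumerate}
\end{lem}
\begin{proof}
Take any separated sequence. Since $z_0\in Y_w^0$, there are points $z_\nu\in Y_\nu$ that converge to $z_0$. Pass to a subsequence along which every $Y_\nu$ satisfies the conclusion of Lemma~\ref{lem:smooth} and $|\omega|^2_{Y_\nu}(z_\nu)$ converges in $[0,\infty]$ for every $\omega$.

By maximality of $w$, $z_0\notin Y^0_{w\omega}$ for every $\omega$. By Lemma~\ref{lem:sep}(a), there exists $r>0$ such that none of the sets $Y_{w\omega}(\varepsilon,a)$ meets $\B(z_0,r)$, for separated $(\varepsilon,a)$. By Lemma~\ref{lem:sep}(b), for each sufficiently small $a>0$ and all $\nu$ large enough, depending on $a$, the continuous function $|\omega|^2_{Y_\nu}$ omits the value $a$ on $M_\nu$. Since $M_\nu$ is connected, the function stays on one side of $a$.

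If $|\omega|^2_{Y_\nu}(z_\nu)\to0$, then it eventually stays below each small $a$, and (a) holds. Otherwise, it eventually stays above some fixed $a>0$, and (b) holds once finitely many terms are discarded.
\end{proof}

\begin{rem}\label{rem:flow}
The manifolds $M_\nu$ may have unbounded curvature, but they are closed in $\B(z_0,r)$. An integral curve of a smooth tangent vector field on $M_\nu$ that is bounded by $C$ and starts at $z_\nu$ therefore exists for $|t|\le r/(2C)$, provided $\nu$ is large. The length of this interval does not depend on $\nu$.
\end{rem}

\section{Reduced differential inclusions}\label{sec:red}

\subsection{The reducing function}

For a word $w$ of length at most $N$ and a nonempty set $I$, let
\begin{equation}\label{eq:S}
S_{w,I}(\varepsilon,a,b):=\left\{x_I\ \middle|\ z=(x,v)\in Y_w(\varepsilon),\ A_{w,\mathrm dx_I}(z)\le aE_w(z),\ b|z|^2\le1\right\}\subseteq\R^I.
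\end{equation}
Use Prop.~\ref{prop:QE} to describe this family by a quantifier-free formula in the variables $(\varepsilon,a,b,x_I)$. Let $Q_1,\dots,Q_l$ be the nonzero polynomials in the formula. Their initial coefficients with respect to $(\varepsilon,a,b)$, denoted by $R_j:=\init(Q_j)$, are nonzero polynomials in $x_I$. Let $R_{w,I}:=R_1\cdots R_l$.

\begin{dfn}\label{def:Q}
The set $\cQ(\cP)\subset\R[x]$ consists of the polynomials $R_j$, for all pairs $(w,I)$ as above, together with their partial derivatives of all orders.\defnEnd
\end{dfn}

Three lemmas lead to the main theorem. In each of them, $z_0=(x_0,v_0)$, $w$, $Y_\nu$, $M_\nu$, $z_\nu$, $r$, and $c$ are as in Lemma~\ref{lem:dich}, and $C$ denotes constants that do not depend on $\nu$.

\begin{lem}\label{lem:sard}
Let $I\ne\emptyset$ and let $\mathrm dx_I$ be degenerate. If $y_\nu\in M_\nu$ and $x_I(y_\nu)\to\xi$ along a subsequence, then $R_{w,I}(\xi)=0$.
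\end{lem}
\begin{proof}
By Lemma~\ref{lem:sep}(c), applied twice, there is a separated sequence $(\varepsilon^\nu,a^\nu,b^\nu)$ with $a^\nu\ge\sup_{M_\nu}|\mathrm dx_I|^2_{Y_\nu}$. The set $S_\nu:=S_{w,I}(\varepsilon^\nu,a^\nu,b^\nu)$ is compact, and it contains $x_I(y_\nu)$ for large $\nu$.

Let $m:=|I|$. By semialgebraic choice, a point $z$ as in \eqref{eq:S} can be selected for each $x_I\in S_{w,I}(\varepsilon,a,b)$, semialgebraically in $(\varepsilon,a,b,x_I)$. The selected points over $S_\nu$ form a set $\Sigma_\nu\subseteq Y_\nu$ of dimension at most $m$, contained in a ball of radius $(b^\nu)^{-1/2}$. The sets $\Sigma_\nu$ belong to one semialgebraic family, so the Cauchy--Crofton formula bounds their $m$-dimensional volumes by $C(b^\nu)^{-m/2}$ \cite[Ch.~5]{YC}. The selection is $\mathcal C^1$ on an open subset of $S_\nu$ of full measure. At the corresponding points, the Jacobian of $x_I:\Sigma_\nu\to\R^I$ is $|\mathrm dx_I|_{\Sigma_\nu}\le|\mathrm dx_I|_{Y_\nu}\le(a^\nu)^{1/2}$. Hence,
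\[
\operatorname{vol}(S_\nu)\le C(a^\nu)^{1/2}(b^\nu)^{-m/2}\to0.
\]
It follows that there are boundary points $\xi_\nu$ of $S_\nu$ with $|\xi_\nu-x_I(y_\nu)|\to0$. The product $Q_1\cdots Q_l$ vanishes at $(\varepsilon^\nu,a^\nu,b^\nu,\xi_\nu)$, since otherwise the truth value of the formula would be constant near $\xi_\nu$. The conclusion follows from \eqref{eq:init}.
\end{proof}

The form $\mathrm dx_\emptyset=1$ is nondegenerate. Let $J$ be maximal, with respect to inclusion, among the sets for which $\mathrm dx_J$ is nondegenerate. Then $\mathrm dx_{J\cup\{j\}}$ is degenerate for all $j\notin J$. The next two lemmas treat the two possibilities for the forms $\eta_{J\cup\{j\}}$.

\begin{lem}\label{lem:feas}
If $\eta_{J\cup\{j\}}$ is degenerate for all $j\notin J$, then there is a $\mathcal C^{1,1}$ curve $x:[-\tau,\tau]\to\R^n$, $\tau>0$, with $(x(0),\dot x(0))=z_0$, along which $p(x,\dot x)$ has constant sign for every $p\in\cP$.
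\end{lem}
\begin{proof}
The Gram matrix of the restrictions of $\mathrm dx_i$, $i\in J$, to $M_\nu$ has eigenvalues at most $1$ and determinant at least $c^2$. Hence, its eigenvalues are at least $c^2$. At $(x,v)\in M_\nu$, let $X_\nu$ be the tangent vector of least norm such that
\[
\mathrm dx_i(X_\nu)=v_i,\quad\forall i\in J.
\]
The vector field $X_\nu$ is smooth and $|X_\nu|\le|v|/c\le C$. For $j\notin J$ and $I:=J\cup\{j\}$,
\[
\iota_{X_\nu}\mathrm dx_I-\eta_I=\pm\left(\mathrm dx_j(X_\nu)-v_j\right)\mathrm dx_J.
\]
Since $X_\nu$ is tangent to $M_\nu$, restriction to $M_\nu$ gives
\[
c\left|\mathrm dx_j(X_\nu)-v_j\right|\le C|\mathrm dx_I|_{Y_\nu}+|\eta_I|_{Y_\nu},
\]
and the right-hand side tends to zero uniformly on $M_\nu$.

By Remark~\ref{rem:flow}, the integral curves $(x_\nu(\cdot),v_\nu(\cdot))$ of $X_\nu$ from $z_\nu$ exist on a common interval $[-\tau,\tau]$. They are $C$-Lipschitz, and $\dot x_\nu-v_\nu\to0$ uniformly. A subsequence converges uniformly to a Lipschitz curve $(x(\cdot),v(\cdot))$ that passes through $z_0$ at time zero and satisfies $\dot x=v$. A degenerate $p\in\cP$ vanishes identically along this curve. A nondegenerate $p\in\cP$ satisfies $|p|\ge c$ along it, and therefore has constant sign.
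\end{proof}

\begin{lem}\label{lem:infeas}
If, for some nonempty $I$, $\mathrm dx_I$ is degenerate and $\eta_I$ is nondegenerate, then some $q\in\cQ(\cP)$ satisfies $q(x_0)=0$ and $\nabla q(x_0)^\T v_0\ne0$.
\end{lem}
\begin{proof}
Let $\xi_0:=(x_0)_I$ and $u:=(v_0)_I$, and define $\Phi:M_\nu\times\R\to\R^I$ by $\Phi(z,t):=x_I+tu$. The pullback of the volume form under $\Phi$ is $\mathrm dx_I+\mathrm dt\wedge\iota_u\mathrm dx_I$. Since $|\iota_u\mathrm dx_I-\eta_I|\le|v-v_0|$, the pullback has norm at least $c/2$ wherever $|z-z_0|<c/2$. This norm is the product of the singular values of $\mathrm d\Phi$, each of which is at most $1+|u|$. Hence, on this region, $\mathrm d\Phi$ is surjective, and its right inverse of least norm is smooth and bounded by $C$.

Fix $e\in\R^I$, lift it by this right inverse to a vector field, and follow the vector field from $(z_\nu,0)$. As in Remark~\ref{rem:flow}, for each sufficiently small $h>0$ and all large $\nu$, the integral curve reaches, at time $h$, a point $(y_\nu,t_\nu)\in M_\nu\times\R$ such that
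\[
x_I(y_\nu)=x_I(z_\nu)+he-t_\nu u,\qquad|t_\nu|\le C|e|h.
\]
Let $\nu\to\infty$ along a subsequence. By Lemma~\ref{lem:sard},
\begin{equation}\label{eq:zero}
R_{w,I}\left(\xi_0+h(e-\lambda_hu)\right)=0\quad\text{for some }|\lambda_h|\le C|e|.
\end{equation}

Let $H_j$ be the nonzero homogeneous component of least degree, $\mu_j$, of $R_j(\xi_0+\cdot)$. The corresponding component of $R_{w,I}(\xi_0+\cdot)$ is $H:=H_1\cdots H_l$. Dividing \eqref{eq:zero} by $h^{\deg H}$ and letting $h\downarrow0$ along a suitable sequence yields $H(e-\lambda u)=0$ for some $\lambda\in\R$. If every $H_j$ were invariant under translations along $u$, then $H(e)=0$ would follow for every $e$, which is impossible.

Thus, the directional derivative $\partial_uH_j$ is nonzero for some $j$. It is homogeneous of degree $\mu_j-1$, so $\partial^\beta\partial_uH_j$ is a nonzero constant for some multi-index $\beta$ of order $\mu_j-1$. The polynomial $q:=\partial^\beta R_j$ belongs to $\cQ(\cP)$. It vanishes at $x_0$ because $|\beta|<\mu_j$, and $\nabla q(x_0)^\T v_0=\partial^\beta\partial_uH_j\ne0$.
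\end{proof}

The main theorem can now be stated.

\begin{thm}\label{thm:main}
The set $\cQ=\cQ(\cP)$ has at most $s^{2n}(2^nd)^{O(n^2)}$ elements, of degree at most $(2^nd)^{O(n)}$. For every $x_0\in\R^n$ and every $v_0\in T_\cQ(x_0)$, there is a $\mathcal C^{1,1}$ curve $x:[-\tau,\tau]\to\R^n$, $\tau>0$, such that
\[
x(0)=x_0,\qquad\dot x(0)=v_0,\qquad\operatorname{sgn}p(x(t),\dot x(t))=\operatorname{sgn}p(x_0,v_0),\quad\forall p\in\cP,\ \forall t\in[-\tau,\tau].
\]
If $\cP\subset\mathbb Z[x,v]$, then $\cQ\subset\mathbb Z[x]$ is computed in $s^{O(n)}(2^nd)^{O(n^2)}$ bit operations, multiplied by a polynomial in the length of the input.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:dich} at $z_0=(x_0,v_0)$ and select $J$ as above. Since $v_0\in T_\cQ(x_0)$, Lemma~\ref{lem:infeas} implies that $\eta_{J\cup\{j\}}$ is degenerate for all $j\notin J$. Lemma~\ref{lem:feas} then provides the curve.

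There are at most $2^{n+1}(s+2^{n+1})^{2n}=s^{2n}2^{O(n^2)}$ pairs $(w,I)$. By \eqref{eq:deg}, each family \eqref{eq:S} is defined by $O(n)$ polynomials of degree at most $2\cdot25^nd+1$, with one block of $2n$ quantified variables and at most $3n+2$ free variables. By Prop.~\ref{prop:QE}, it gives rise to $(2^nd)^{O(n^2)}$ polynomials $R_j$, of degree at most $D=(2^nd)^{O(n)}$. Each of them has at most $(D+1)^n$ nonzero partial derivatives. This proves the bounds on $\cQ$.

For integer data, the polynomials in \eqref{eq:tower} are obtained by at most $2n+1$ rounds of arithmetic on forms with at most $4^n$ coefficients, each having $(2^nd)^{O(n)}$ monomials. Each round multiplies the bit size by a constant and adds at most $\poly(n)\log d$ to it. The remaining steps are one application of Prop.~\ref{prop:QE} per pair, extraction of initial coefficients, and differentiation. All of them fit within the stated bound.
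\end{proof}

\subsection{The smallest set of admissible directions}

For a $\cP$-map $F$, let $\cQ:=\cQ(\cP)$ and $U:=U_\cQ$, and define $\tilde F$ and $F_*$ by
\begin{equation}\label{eq:Fstar}
\tilde F(x):=G_U^F(x)=F(x)\cap T_\cQ(x),\qquad\gph F_*:=\gph F\cap\overline{\gph\tilde F}.
\end{equation}

\begin{thm}\label{thm:smallest}
Let $F$ be a $\cP$-map.
\begin{enumerate}
\item[(a)] The inclusions defined by $F$, $\tilde F$, and $F_*$ have the same solutions.
\item[(b)] For every $v_0\in\tilde F(x_0)$, there is a $\mathcal C^{1,1}$ solution to \eqref{eq:inc}, defined near $t=0$, with $x(0)=x_0$ and $\dot x(0)=v_0$.
\item[(c)] If $\gph G$ is a relatively closed subset of $\gph F$, and $\dot x\in G(x)$ has the same solutions as \eqref{eq:inc}, then $F_*(x)\subseteq G(x)$ for all $x$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:sound}, and (b) from Thm.~\ref{thm:main}. For (c), the solution in (b) satisfies $(x(t),\dot x(t))\in\gph G$ for almost all $t$. By continuity, $(x_0,v_0)\in\overline{\gph G}$. Therefore, $\gph F_*\subseteq\gph F\cap\overline{\gph G}=\gph G$.
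\end{proof}

By (a) and (c), $F_*$ depends only on $F$ and not on its description. The proof of (c) also shows that $\gph\tilde F$ lies in the closure of the graph of every reduction considered in \cite{KDT}. Up to closure, no other auxiliary functions can improve on $U$.

\begin{rem}
Some restriction such as closedness is needed in (c). If $F\equiv[-1,1]$ on $\R$, then the nonzero directions at any one point can be removed without changing the solutions, but they cannot be removed at all points.
\end{rem}

The following example shows that the degree bound in Thm.~\ref{thm:main} must be exponential in $n$.

\begin{exa}
Let $n\ge3$, let $e_2$ be the second coordinate vector, and let $\gph F$ be the union of $\R^n\times\{e_2\}$ and the set defined by
\[
v_1=0,\quad v_2=1,\quad v_3=x_1^d,\quad v_{j+1}=v_j^d\ \ (3\le j<n),\quad x_2=v_n^d.
\]
The map $F$ is upper semicontinuous, has nonempty compact values, and is described by at most $2n$ polynomials of degree at most $d$. The second set lies over the zero set of the irreducible polynomial $g:=x_2-x_1^{d^{n-1}}$. Since $\frac{\mathrm d}{\mathrm dt}g(x(t))=1$ along every solution, $F_*\equiv\{e_2\}$.

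Suppose that a finite set $\cQ$ satisfies $F\cap T_\cQ\subseteq F_*$. At each point with $g(x)=0$ and $x_1\ne0$, a direction has to be removed, so some nonzero member of $\cQ$ vanishes there. The product of the nonzero members is then divisible by $g$. Hence, one of them has degree at least $d^{n-1}$.\defnEnd
\end{exa}

\section{Stability}\label{sec:stab}

In this section, the reduction \eqref{eq:Fstar} is used to obtain Lyapunov tests that lose no information.

\subsection{Exact Lyapunov tests}

Let $D^+V(x;v):=\limsup_{h\downarrow0}(V(x+hv)-V(x))/h$.

\begin{thm}\label{thm:lyap}
Let $F$ be a $\cP$-map, $\mathcal D\subseteq\R^n$ be open, $V:\mathcal D\to\R$ be locally Lipschitz, and $W:\mathcal D\to\R$ be continuous. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Every solution $x:[t_1,t_2]\to\mathcal D$ satisfies $V(x(t_2))-V(x(t_1))\le-\int_{t_1}^{t_2}W(x(t))\,\mathrm dt$.
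\item[(b)] $D^+V(x;v)\le-W(x)$ for all $x\in\mathcal D$ and all $v\in\tilde F(x)$.
\end{enumerate}
If $V$ is regular, then they are also equivalent to
\begin{enumerate}
\item[(c)] $\displaystyle\dot{\overline V}_{\{U\}}(x):=\min_{p\in\partial V(x)}\sup_{v\in\tilde F(x)}p^\T v\le-W(x)$ for all $x\in\mathcal D$.
\end{enumerate}
\end{thm}
\begin{proof}
If (a) holds and $v_0\in\tilde F(x_0)$, take the solution in Thm.~\ref{thm:smallest}(b). Since $V$ is locally Lipschitz, $V(x(h))=V(x_0+hv_0)+o(h)$, and (b) follows. Conversely, along any solution and for almost all $t$, $\dot x(t)\in\tilde F(x(t))$ and $\frac{\mathrm d}{\mathrm dt}V(x(t))=D^+V(x(t);\dot x(t))$. Integration shows that (b) implies (a).

If $V$ is regular, then $D^+V(x;v)=\max_{p\in\partial V(x)}p^\T v$, so (b) implies (c). Moreover, for almost all $t$, $\frac{\mathrm d}{\mathrm dt}V(x(t))=p^\T\dot x(t)$ for every $p\in\partial V(x(t))$ \cite[Lemma~1]{BC}. Hence, (c) implies (a).
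\end{proof}

The function in (c) is the $\{U\}$-generalized derivative of \cite{KDT}. Neither $V$ nor $W$ needs to be semialgebraic, and the same $U$ serves for all of them. The next example shows that polynomials other than the switching functions can be needed.

\begin{exa}
Let $H(y):=[-\frac12,\frac12]$ if $|y|=1$ and $H(y):=\{0\}$ otherwise. Consider the system
\[
F(x):=\left(\{x_2\}+H(x_2)\right)\times\left(\{-x_1-x_2\}+H(x_1)\right),
\]
which illustrates the invariance principle in the arXiv version of \cite{KDT}. The auxiliary function used there is nonsmooth on the lines $|x_1|=1$ and $|x_2|=1$. It leaves the directions $\{0\}\times[-\frac32,-\frac12]$ at the point $(1,0)$. With $V(x):=3x_1^2+2x_1x_2+2x_2^2$ and $W(x):=2|x|^2$, the direction $(0,-\frac12)$ gives $\nabla V^\T v=-1>-W$ at that point, so the test fails.

For $\cQ=\{x_1^2-1,\,x_2^2-1,\,x_2\}$, the set $F(x)\cap T_\cQ(x)$ equals $\{(x_2,-x_1-x_2)\}$ off the five lines defined by $\cQ$ and at the origin, and is empty elsewhere. Hence, $F_*(x)=\{(x_2,-x_1-x_2)\}$ for all $x$. Along this vector field, $\nabla V^\T v=-W$, and statement (a) of Thm.~\ref{thm:lyap} holds.\defnEnd
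\end{exa}

\subsection{Computation}

In the following theorem, all sets and graphs are given by quantifier-free formulas with integer coefficients, and $s$ and $d$ refer to all of the polynomials in the input. The hypotheses of Thm.~\ref{thm:lyap} on $\mathcal D$, $V$, and $W$ are assumed to hold.

\begin{thm}\label{thm:alg}
Each of the following tasks can be performed in singly exponential time.
\begin{enumerate}
\item[(a)] Compute quantifier-free descriptions of $\gph\tilde F$ and $\gph F_*$, and decide whether \eqref{eq:inc} has a solution.
\item[(b)] Given semialgebraic $\mathcal D$, $V$, and $W$, decide whether statement (a) of Thm.~\ref{thm:lyap} holds.
\item[(c)] Given semialgebraic $\mathcal D$ and $V$, decide whether $V$ is strictly decreasing along every solution in $\mathcal D$.
\item[(d)] If $F$, $V$, and $W$ depend semialgebraically on a parameter $\theta\in\R^\ell$, compute the set of all $\theta$ for which statement (a) of Thm.~\ref{thm:lyap} holds. In this case, $n$ is replaced by $n+\ell$ in the time bound.
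\end{enumerate}
\end{thm}
\begin{proof}
By Thm.~\ref{thm:main}, a formula for $\gph\tilde F$ is obtained in singly exponential time, by adding the clauses ``$q(x)\ne0$ or $\nabla q(x)^\T v=0$'', $q\in\cQ$, to the formula for $\gph F$. It involves only $2n$ variables. By Prop.~\ref{prop:QE}, any formula built from it with a bounded number of quantifier blocks and $O(n)$ variables can be processed in singly exponential time. This applies to the closure of $\gph\tilde F$ and to its nonemptiness. The latter is equivalent to existence of a solution by Thm.~\ref{thm:smallest}, which proves (a).

By Thm.~\ref{thm:lyap}, the decrease condition fails if and only if there exist $x\in\mathcal D$, $v\in\tilde F(x)$, and $\gamma>0$ such that
\begin{equation}\label{eq:fail}
\forall h_0>0\ \ \exists h\in(0,h_0):\quad V(x+hv)-V(x)>h(\gamma-W(x)).
\end{equation}
This sentence has three quantifier blocks, which proves (b).

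For (c), apply (b) with $W=0$. If $V$ is nonincreasing, then it fails to be strictly decreasing exactly when it is constant along some solution in $\mathcal D$. This is decided by applying (a) to the system $\dot x\in F(x)$, $x\in\mathcal D$, $y=V(x)$, $\dot y=0$.

For (d), adjoin $\theta$ as a state with $\dot\theta=0$, and reduce the extended inclusion. Since $\theta$ is constant along its solutions, the slice of the reduced map at each $\theta$ has the two properties used in the proof of Thm.~\ref{thm:lyap}. That is, it contains almost all velocities of every solution for that parameter, and each of its directions is the velocity of a $\mathcal C^{1,1}$ solution for that parameter. Hence, \eqref{eq:fail} applies with $\theta$ as a free variable.
\end{proof}

Part (d) covers the search for a Lyapunov function, and for a discontinuous feedback, within semialgebraic parametric families. Polynomial time is not to be expected, since the test is already NP-hard for cubic vector fields and quadratic $V$ (cf.~\cite{AMT}). The theorem concerns the validity of a certificate. Lyapunov stability itself is undecidable for polynomial vector fields \cite{Korda}.

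\begin{cor}
Consider a Boolean combination of $s$ equations and inequalities, given by integer polynomials of degree at most $d$ in $t$, in $m$ unknown functions of $t$, and in their derivatives up to order $k\ge1$. Whether it has a real analytic solution on some open interval can be decided in singly exponential time, with $n=mk+1$.
\end{cor}
\begin{proof}
Take $t$ and the derivatives of order less than $k$ as the state. The system becomes an inclusion \eqref{eq:inc}, and by Thm.~\ref{thm:alg}(a), it suffices to show that existence of a solution implies existence of an analytic one.

Given a solution, select a semialgebraic set $M$ of least dimension in which it spends a positive amount of time. After decomposing $M$, it can be assumed to be an analytic manifold. At almost all times spent in $M$, the velocity is tangent to $M$. Hence, the solution spends positive time in the semialgebraic set $\{x\in M\mid F(x)\cap T_xM\ne\emptyset\}$, which must have the dimension of $M$. A semialgebraic selection of $F(x)\cap T_xM$ is analytic on a nonempty open subset of $M$, and its integral curves are analytic solutions.
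\end{proof}

\subsection{Perturbed solutions}

Under measurement noise, sampling, or hysteresis, a trajectory can use removed directions persistently. The next theorem shows that for Filippov-type maps, their effect averages out at a H\"older rate. An \emph{$\epsilon$-solution} is an absolutely continuous curve such that, for almost all $t$,
\[
\dot x(t)\in\co F\left(\cB(x(t),\epsilon)\right)+\cB(0,\epsilon).
\]
The proof uses tubes whose radii are powers of one another, a device also used for subgradient sequences in \cite{LS}.

\begin{thm}\label{thm:holder}
Let $F$ be a locally bounded $\cP$-map with closed graph and convex values. There exists $\alpha\ge d^{-\poly(n)}$ such that for every compact $K\subset\R^n$, there exists $C>0$ with the following property. For every $\epsilon\in(0,1)$ and every $\epsilon$-solution $x:[0,T]\to K$, there is a partition $(t_i)$ of $[0,T]$, with steps of length at most $\epsilon^\alpha$, such that
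\begin{equation}\label{eq:avg}
\dist\left(\left(x(t_i),\frac{x(t_{i+1})-x(t_i)}{t_{i+1}-t_i}\right),\gph F_*\right)\le C\epsilon^\alpha,
\end{equation}
except on steps of total length at most $C(1+T)\epsilon^\alpha$.

If $V\in\mathcal C^2(\R^n,\R)$ and a locally Lipschitz $W$ satisfy the conditions of Thm.~\ref{thm:lyap} on $\R^n$, then, with $C'$ independent of $\epsilon$, $T$, and $x(\cdot)$,
\begin{equation}\label{eq:robust}
V(x(T))-V(x(0))+\int_0^TW(x(t))\,\mathrm dt\le C'(1+T)\epsilon^\alpha.
\end{equation}
\end{thm}
\begin{proof}
By enlarging $C$, it suffices to consider small $\epsilon$. Note that the $\epsilon$-solutions in $K$ have a common Lipschitz constant.

Let $\mathcal Z$ be the smallest family of irreducible subvarieties of $\mathbb C^n$ that contains $\mathbb C^n$ and contains the components of $Z\cap\{q=0\}$ whenever $Z\in\mathcal Z$ and $q\in\cQ$. The family is finite. If $D$ bounds the degrees in $\cQ$, then by B\'ezout's inequality each $Z\in\mathcal Z$ has degree at most $D^n$, and so it is cut out by polynomials of degree at most $D^n$ \cite{Heintz}. Distances to $Z$ refer to its real points. Let $\cQ_Z$ be the set of members of $\cQ$ that vanish identically on $Z$. Let $Z^-$ be the set of real points of $Z$ at which some other member of $\cQ$ vanishes. It is covered by members of $\mathcal Z$ of lower dimension.

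Fix a closed ball $K'$ that contains the unit neighborhood of $K$. Let $\Gamma_Z$ be the compact set of all $(y,v,\delta)$ such that $y\in Z\cap K'$, $\delta\in[0,1]$,
\[
v\in\co F\left(\cB(y,\delta)\right)+\cB(0,\delta),\qquad\text{and}\qquad|\nabla q(y)^\T v|\le\delta,\quad\forall q\in\cQ_Z.
\]
If $(y,v,0)\in\Gamma_Z$ and $y\notin Z^-$, then $v\in F(y)\cap T_\cQ(y)$, because $F(y)$ is convex. Hence, the continuous function
\[
f(y,v):=\min\{1,\dist(y,Z^-)\}\cdot\min\{1,\dist((y,v),\gph\tilde F)\}
\]
vanishes on the slice $\delta=0$ of $\Gamma_Z$. By compactness, its maximum $\varphi(\delta)$ over the slice at $\delta$, taken to be zero if the slice is empty, tends to zero with $\delta$.

By Carath\'eodory's theorem, $\varphi$ is defined by a formula with a bounded number of quantifier blocks, $\poly(n)$ variables, and degrees at most $d^{\poly(n)}$. By Prop.~\ref{prop:QE}, near zero it satisfies a nontrivial polynomial equation whose degree is at most an integer $L\le d^{\poly(n)}$, which can be selected independently of $Z$ and $K$. Unless $\varphi$ vanishes near zero, its leading Puiseux exponent is then at least $1/L$. This is the usual proof of the effective \L ojasiewicz inequality \cite{Sol}, and it gives
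\begin{equation}\label{eq:loj}
f(y,v)\le C\delta^{1/L},\quad\forall(y,v,\delta)\in\Gamma_Z.
\end{equation}

Let $\rho_n:=\epsilon$ and $\rho_{k-1}:=\rho_k^{1/(8L)}$ for $0\le k\le n$. Then $\rho_{-1}=\epsilon^\alpha$, with $\alpha:=(8L)^{-n-1}$. The partition is built recursively from $t_0=0$. Given $t_i<T$, select $Z\in\mathcal Z$ of least dimension $k$ such that $\dist(x(t_i),Z)\le\rho_k$. By minimality, $\dist(x(t_i),Z^-)\ge\rho_{k-1}$. If some time $t$ in
\[
\left[t_i+\rho_k^{3/4},\ t_i+\rho_k^{1/2}\right]\cap[0,T]
\]
satisfies $\dist(x(t),Z)\le\rho_k$, then let $t_{i+1}:=t$. Otherwise, let $t_{i+1}:=\min\{T,t_i+\rho_k^{3/4}\}$ and call the step exceptional. The recursion terminates, and all steps have length at most $\epsilon^\alpha$.

After an exceptional step, the same $Z$ is not selected again before time $t_i+\rho_k^{1/2}$. The exceptional steps associated with $Z$ therefore have total length at most
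\[
(1+T\rho_k^{-1/2})\rho_k^{3/4}\le(1+T)\epsilon^\alpha.
\]
Since $\mathcal Z$ is finite, the bound on the exceptional steps follows.

Consider any other step. Let $h$ be its length, $v$ its difference quotient, and $y$ a real point of $Z$ nearest to $x(t_i)$. Each $q\in\cQ_Z$ has magnitude at most $C\rho_k$ at both ends of the step, so Taylor's formula gives
\[
|\nabla q(y)^\T v|\le C(\rho_k/h+h+\rho_k)\le C\rho_k^{1/4}.
\]
The vector $v$ is the average of $\dot x$ over the step, during which the curve stays within $C\rho_k^{1/2}$ of $y$. Hence, $(y,v,C\rho_k^{1/4})\in\Gamma_Z$, and \eqref{eq:loj} yields $f(y,v)\le C\rho_{k-1}^2$. Since $\dist(y,Z^-)\ge\rho_{k-1}/2$ for small $\epsilon$, it follows that $\dist((y,v),\gph\tilde F)\le C\rho_{k-1}\le C\epsilon^\alpha$. This proves \eqref{eq:avg}.

Finally, $\nabla V(x)^\T v+W(x)\le0$ on $\gph F_*$, by Thm.~\ref{thm:lyap} and continuity. By \eqref{eq:avg} and Taylor's formula, a nonexceptional step of length $h$ contributes at most $Ch\epsilon^\alpha$ to the left-hand side of \eqref{eq:robust}. An exceptional step contributes at most $Ch$. Summation completes the proof.
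\end{proof}

\section{Conclusion}\label{sec:con}

For semialgebraic differential inclusions, one regular function of singly exponential size leaves only directions that are realized by solutions. The resulting reduction represents the smallest relatively closed set of admissible directions and turns the generalized derivative of \cite{KDT} into an exact decrease test for regular candidates. For semialgebraic candidates and integer data, the exact test is decided in singly exponential time, as the conservative test is. For locally bounded maps with closed graph and convex values, a $\mathcal C^2$ function that passes the test with a locally Lipschitz rate continues to decrease, up to a H\"older error, along perturbed solutions in compact sets.

The bounds are worst-case estimates, and the construction enumerates many more polynomials than a given system is likely to need. Further work is required to select only the relevant words, to close the gap between the degree bounds $d^{n-1}$ and $(2^nd)^{O(n)}$, and to determine whether comparable bounds hold for data that are not semialgebraic.

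\begin{thebibliography}{99}
\bibitem{AMT} A.~A. Ahmadi, A. Majumdar, and R. Tedrake, Complexity of ten decision problems in continuous time dynamical systems, arXiv:1210.7420.
\bibitem{BC} A. Bacciotti and F. Ceragioli, Stability and stabilization of discontinuous systems and nonsmooth Lyapunov functions, \emph{ESAIM Control Optim. Calc. Var.} 4 (1999), 361--376.
\bibitem{BW} R.~C. Barnard and P.~R. Wolenski, Flow invariance on stratified domains, \emph{Set-Valued Var. Anal.} 21 (2013), 377--403.
\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{Bin} G. Binyamini, Bezout-type theorems for differential fields, \emph{Compos. Math.} 153 (2017), 867--888; arXiv:1501.03121.
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BH} A. Bressan and Y. Hong, Optimal control problems on stratified domains, \emph{Netw. Heterog. Media} 2 (2007), 313--331.
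\bibitem{Clarke} F.~H. Clarke, \emph{Optimization and Nonsmooth Analysis}, SIAM, 1990.
\bibitem{DJS} L. D'Alfonso, G. Jeronimo, and P. Solern\'o, Effective differential Nullstellensatz for ordinary DAE systems with constant coefficients, arXiv:1305.6298.
\bibitem{Filippov} A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}, Kluwer, 1988.
\bibitem{Heintz} J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, \emph{Theoret. Comput. Sci.} 24 (1983), 239--277.
\bibitem{KDT} R. Kamalapurkar, W.~E. Dixon, and A.~R. Teel, On reduction of differential inclusions and Lyapunov stability, arXiv:1703.07071.
\bibitem{Korda} M. Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058.
\bibitem{LS} L. Lai and M. Song, On the diameter of subgradient sequences in o-minimal structures, preprint, 2025.
\bibitem{MMS} M. Maghenem, A. Melis, and R.~G. Sanfelice, Necessary and sufficient conditions for the nonincrease of scalar functions along solutions to constrained differential inclusions, arXiv:2201.13110.
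\bibitem{OPV} A. Ovchinnikov, G. Pogudin, and T.~N. Vo, Bounds for elimination of unknowns in systems of differential-algebraic equations, arXiv:1610.04022.
\bibitem{RR} P.~J. Rabier and W.~C. Rheinboldt, A geometric treatment of implicit differential-algebraic equations, \emph{J. Differential Equations} 109 (1994), 110--146.
\bibitem{SP} D. Shevitz and B. Paden, Lyapunov stability theory of nonsmooth systems, \emph{IEEE Trans. Automat. Control} 39 (1994), 1910--1914.
\bibitem{Singer} M.~F. Singer, The model theory of ordered differential fields, \emph{J. Symbolic Logic} 43 (1978), 82--91.
\bibitem{Sol} P. Solern\'o, Effective \L ojasiewicz inequalities in semialgebraic geometry, \emph{Appl. Algebra Engrg. Comm. Comput.} 2 (1991), 1--14.
\bibitem{YC} Y. Yomdin and G. Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834, Springer, 2004.
\end{thebibliography}

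\end{document}
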